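\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\En}{\mathcal E}
\newcommand{\bone}{\mathbf 1}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{On the Maximal Error of Spectral Bisection of Quasi-Uniform Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral bisection, which cuts a graph at the median of a Fiedler vector, is a standard way of partitioning meshes. We study its worst case on the unweighted element graph of a conforming, quasi-uniform mesh of the unit square or cube with $n$ convex cells. The optimal bisection of such a graph cuts $O(n^{1/2})$ or $O(n^{2/3})$ edges, respectively. On the square, we prove that every spectral bisection cuts $O(n^{1-c})$ edges, where $c>0$ depends only on the quasi-uniformity constant. For every $\varepsilon>0$ there are triangulations, with a constant depending on $\varepsilon$, on which it cuts at least $n^{1-\varepsilon}$ edges. On the cube no sublinear bound holds: there are quasi-uniform meshes of tetrahedra and pyramids on which the spectral bisection is unique and cuts a fixed fraction of all edges.
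\end{abstract}

\noindent\textbf{AMS Subject Classification:} 05C50, 05C10, 65N50

\section{Introduction and preliminaries}

To bisect a graph is to split its vertices into two halves, preferably cutting few edges. The exact problem is NP-complete \cite{GJ}. Spectral bisection approximates it by sorting the vertices according to a Fiedler vector \cite{F1,F2} and cutting the list in the middle. The method came into wide use for sparse matrices and meshes \cite{PSL,Simon}, and it is still used to distribute meshes among processors \cite{RF}. Urschel and Zikatanov \cite{UZ} showed that its maximal error over all graphs of order $n$ has order $n^2$. Their examples are dense, which leaves the question of how large the error can be on the graphs for which the method is intended.

We consider this question for a very favourable class of meshes. The cells have bounded shape and comparable size, and they fill a square or a cube. We prove the following for their element graphs.
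\begin{enumerate}
\item On the square, every spectral bisection cuts $O(n^{1-c})$ edges, with $c>0$ depending on the quasi-uniformity constant (Theorem~\ref{thm:upper}).
\item For every $\varepsilon>0$ there is a quasi-uniform family of triangulations of the square, with a constant depending on $\varepsilon$, on which spectral bisection cuts at least $n^{1-\varepsilon}$ edges. The optimum is $O(n^{1/2})$ (Theorem~\ref{thm:plane}).
\item There is a quasi-uniform family of meshes of the cube, made of tetrahedra and pyramids, on which spectral bisection cuts at least $cn$ edges. The optimum is $O(n^{2/3})$ (Theorem~\ref{thm:space}).
\end{enumerate}
Thus in three dimensions the method can be within a constant factor of a random bisection, while in two dimensions it cannot. The difference is topological. The upper bound rests on a doubling inequality for the Fiedler vector (Lemma~\ref{lem:doubling}), which we derive from the absence of a $K_{3,3}$ minor.

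We now fix notation. Let $G=(V,E)$ be a simple connected graph, $n=|V|$. Its Laplacian $L$ and the energy $\En$ are given by
\[
(Lf)(x)=\sum_{y\sim x}(f(x)-f(y)),\qquad
\En(f)=\langle Lf,f\rangle=\sum_{xy\in E}(f(x)-f(y))^2 .
\]
The eigenvalues of $L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and a \emph{Fiedler vector} is an eigenvector for $\lambda_2$. For $S\subset V$, let $F(S)$ be the number of edges between $S$ and its complement. We call $S$ a \emph{threshold cut} of $u$ if
\[
\{u>t\}\subset S\subset\{u\ge t\}
\]
for some $t$. A \emph{spectral bisection} is a threshold cut of a Fiedler vector with $|S|=\lfloor n/2\rfloor$. Ties may be broken in any way.

A \emph{$\kappa$-mesh of size $h$} of a convex polytope $\Omega\subset\mathbb R^d$ is a face-to-face decomposition of $\Omega$ into closed convex polytopes, called \emph{cells}, each of which has diameter at most $h$ and contains a ball of radius $h/\kappa$. A family of meshes is \emph{quasi-uniform} if one $\kappa$ serves for all of them. The \emph{element graph}, or dual graph, has the cells as vertices, and two cells are adjacent if they share a facet. Unless we say otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ and $d$ and may change from line to line.

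Comparing volumes shows that the degrees are at most $C$. The cells containing a given point induce a connected subgraph. Hence, for a segment $\gamma\subset\Omega$, or a connected union of at most four segments, the set $[\gamma]$ of cells meeting $\gamma$ satisfies
\begin{equation}\label{eq:shadow}
[\gamma]\ \text{is connected},\qquad |[\gamma]|\le C\bigl(1+\operatorname{length}(\gamma)/h\bigr).
\end{equation}
If $\Omega=[0,1]^d$, then $n$ is comparable to $h^{-d}$. Sorting the cells by the first coordinate of their barycentres gives
\begin{equation}\label{eq:opt}
\min_{|S|=\lfloor n/2\rfloor}F(S)\le Cn^{1-1/d}.
\end{equation}
We will also need the following standard Poincar\'e inequality.

\begin{lemma}\label{lem:poincare}
On the element graph of a $\kappa$-mesh of size $h$ of a convex polytope of diameter at most $Rh$, $R\ge1$, every $f$ with mean $\bar f$ satisfies $\sum_x(f(x)-\bar f)^2\le CR^2\En(f)$.
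\end{lemma}

\begin{proof}
Take a partition of unity $(\phi_x)$ on $\Omega$ such that $\phi_x$ is supported within distance $h$ of the cell $x$ and $|\nabla\phi_x|\le C/h$. Put $\tilde f=\sum_xf(x)\phi_x$, and view $f$ as a piecewise constant function. By \eqref{eq:shadow}, cells within distance $h$ of each other are joined by a path of at most $C$ edges. Therefore
\[
\int_\Omega\bigl(|\tilde f-f|^2+h^2|\nabla\tilde f|^2\bigr)\le Ch^d\En(f).
\]
Now apply to $\tilde f$ the inequality $\min_a\int_\Omega|\tilde f-a|^2\le\pi^{-2}\operatorname{diam}(\Omega)^2\int_\Omega|\nabla\tilde f|^2$, which holds on convex domains \cite{PW,Beb}.
\end{proof}

\section{Comparison on planar meshes: the upper bound}

The quality of spectral cuts of sparse graphs has been studied before. Guattery and Miller \cite{GM} found planar graphs of bounded degree whose spectral bisection cuts a linear number of edges. Spielman and Teng \cite{ST} proved that on a well-shaped mesh some threshold cut has $F(S)=O(n^{-1/d})\min(|S|,n-|S|)$. That cut need not be balanced, and they also gave well-shaped examples on which the Fiedler vector yields no good bisection. Being well shaped restricts neither the domain nor the relative sizes of distant cells. For quasi-uniform meshes of a square we know of no earlier bound on the median cut beyond the trivial $O(n)$.

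The use of $K_{3,3}$ to restrict the exact zeros of a Fiedler vector is due to van der Holst \cite{vdH}. Bou-Rabee, Cooperman and Ganguly \cite{BCG} used planar topology to obtain unique continuation for harmonic functions on periodic graphs, extending \cite{BLMS}. Here we need an estimate at every point and every scale, with no periodicity. The first two lemmas below are discrete forms of classical elliptic estimates \cite{Stamp}, and the final count over squares is in the spirit of \cite{LM}.

Throughout this section we rescale so that $h=1$ and $\Omega=[0,N]^2$, and we may assume that $N$ is large. We identify each vertex with the centre of a disc of radius $1/\kappa$ in its cell. For $z\in\Omega$, let $B(z,r)$ be the set of vertices within distance $r$ of $z$ in the maximum norm. Adjacent vertices are at distance at most $2$, and $G$ is planar. Let $u$ be a Fiedler vector with $\max|u|=1$, and write $\lambda=\lambda_2$. For $2\le r\le N$ and $|S|\le N^2/2$ we have
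\begin{equation}\label{eq:basic}
cr^2\le|B(z,r)|\le Cr^2,\qquad F(S)\ge c|S|^{1/2},\qquad cN^{-2}\le\lambda\le CN^{-2}.
\end{equation}
The second bound is the relative isoperimetric inequality in a square, applied to the union of the cells in $S$. The bounds on $\lambda$ follow from Lemma~\ref{lem:poincare} and from the Rayleigh quotient of a centred coordinate function. We write $f_+=\max(f,0)$ and note that $L(f_+)\le(Lf)_+$ pointwise.

\begin{lemma}\label{lem:max}
Let $S$ be a connected component of $\{f>a\}$ with $|S|\le N^2/2$. If $Lf\le g$ on $S$ for a constant $g\ge0$, then $\max_Sf\le a+Cg|S|$.
\end{lemma}

\begin{proof}
For $t\ge a$ let $f_t=(f-t)_+\bone_S$. Let $S_t$ be its support and $I(t)=\sum_xf_t(x)$. Comparing the terms edge by edge gives $\En(f_t)\le\langle Lf,f_t\rangle\le gI(t)$. By \eqref{eq:basic} and the Cauchy--Schwarz inequality,
\begin{align*}
I(t)=\int_t^\infty|S_s|\,ds&\le C|S_t|^{1/2}\int_t^\infty F(S_s)\,ds\\
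&=C|S_t|^{1/2}\sum_{xy\in E}|f_t(x)-f_t(y)|\le C|S_t|\,\En(f_t)^{1/2}.
\end{align*}
Hence $I(t)\le Cg|S_t|^2$. Since $I'(t)=-|S_t|$, the function $\sqrt I$ decreases at rate at least $(4Cg)^{-1/2}$ until $t=\max_Sf$. Its initial value is at most $(Cg)^{1/2}|S|$, and the claim follows.
\end{proof}

Applying the lemma to the component of a given vertex, we obtain the following for $2\le R\le cN$.
\begin{equation}\label{eq:escape}
\parbox{0.84\textwidth}{If $Lf\le g$ on $B(z,R)$, with $g\ge0$, then from each $x\in B(z,R)$ there is a path leaving $B(z,R)$ along which $f\ge f(x)-CgR^2$.}
\end{equation}
We also record a Caccioppoli inequality. If $8\le R\le N$, and $0\le f\le M$ and $Lf\le g$ on $B(z,R)$ with $g\ge0$, then
\begin{equation}\label{eq:cacc}
\sum_{xy\in E,\ x,y\in B(z,R/2)}(f(x)-f(y))^2\le C(M^2+MgR^2).
\end{equation}
To see this, take a $(C/R)$-Lipschitz cutoff $\eta$ that equals $1$ on $B(z,R/2)$ and vanishes outside $B(z,3R/4)$, and use the identity
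\[
\En(\eta f)=\langle Lf,\eta^2f\rangle+\sum_{xy\in E}f(x)f(y)(\eta(x)-\eta(y))^2 .
\]

\begin{lemma}\label{lem:growth}
There are constants $A$ and $c_1>0$, depending only on $\kappa$, with the following property. Let $\rho\ge2$ and $R=A\rho\le c_1N$. Suppose that $0\le f\le M$ and $Lf\le c_1M/R^2$ on $B(z,R)$. Suppose also that some path starts in $B(z,\rho)$ and leaves $B(z,R)$, and that $f$ vanishes at its vertices in $B(z,R)$. Then $f\le M/10$ on $B(z,\rho)$.
\end{lemma}

\begin{proof}
Suppose that $f(x)>M/10$ for some $x\in B(z,\rho)$. If $c_1$ is small, \eqref{eq:escape} gives a second path, from $x$ to the outside of $B(z,R)$, along which $f\ge M/20$.

For $\rho\le r\le R/2-1$, let $\gamma_r$ be the set of points of $\Omega$ at distance exactly $r$ from $z$. Because $r<N/2$, it is a connected union of at most four segments. The set $[\gamma_r]$ meets both paths. By \eqref{eq:shadow} and the Cauchy--Schwarz inequality, the edges inside $[\gamma_r]$ carry energy at least $cM^2/r$. For $r=\rho,\rho+3,\rho+6,\dots$ these sets are disjoint subsets of $B(z,R/2)$, so their total energy is at least $cM^2\log A$. This contradicts \eqref{eq:cacc} when $A$ is large.
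\end{proof}

The next lemma is the main step. It is the only place where we use that $G$ is planar.

\begin{lemma}\label{lem:doubling}
There is a constant $r_0\ge32$, depending only on $\kappa$, such that
\[
\max_{B(z,2r)}|u|\le C\max_{B(z,r)}|u|\qquad\text{for all }z\in\Omega,\quad r_0\le r\le cN .
\]
Consequently $\max_{B(z,r_0)}|u|\ge N^{-C}$ for every $z\in\Omega$.
\end{lemma}

\begin{proof}
For $s>0$, call a component $S$ of $\{u>s\}$ or of $\{u<-s\}$ \emph{large} if $\max_S|u|>2s$. For a large component, either $|S|>N^2/2$, or Lemma~\ref{lem:max} gives
\[
\tfrac12\max_S|u|\le\max_S|u|-s\le C\lambda|S|\max_S|u| .
\]
In both cases $|S|\ge cN^2$. So at each level $s$ there are at most $K$ large components, with $K$ depending only on $\kappa$. If $r/N$ is small enough, none of them fits in a ball of radius $r$. Let $W_s$ be their union. The set $W_s$ grows as $s$ decreases. We have $|u|>s$ on $W_s$, and $|u|\le2s$ off $W_s$.

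Put $J=2K^2+1$. We will choose, in this order, a small constant $\delta$ and large constants $T$ and $r_0$. Set
\[
\rho=\delta r,\qquad R=A\rho,\qquad M=\max_{B(z,2r)}|u|,\qquad s_i=4^{-i}M .
\]
We may assume $M>0$, $\rho\ge4$ and $R\le r$. Suppose that $|u|\le s_T$ on $B(z,r)$. We will find a $K_{3,3}$ minor in $G$.

\emph{Step 1: separated paths from small to large values.}
Take $p\in B(z,2r)$ with $|u(p)|=M$. It lies in a large component at level $s_1$. This component contains a path $\Gamma\subset B(p,r+2)$ from $p$ to a vertex $q\notin B(p,r)$.

The points of $\Omega$ within distance $r/2$ of $z$ include a square of side $r/2$. So one of them, $a$, has Euclidean distance at least $r/4$ from the line $pq$, and the angle $paq$ is at least an absolute constant. Let $o$ be a cell containing $a$. Every such cell belongs to $B(z,r)$, so the union of the cells of $\Gamma$ misses $a$. That union is connected and contains $p$ and $q$. It therefore meets $J$ rays from $a$ whose mutual angles are at least $c/J$.

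By convexity and \eqref{eq:shadow}, we obtain paths $\pi_1,\dots,\pi_J$ from $o$ to $\Gamma$. Each has at most $Cr$ edges, and $\pi_j$ stays within distance $1$ of the $j$th ray.

\emph{Step 2: a level that all the paths cross quickly.}
For $1\le i\le T$, let $y_{ij}$ be the first vertex of $\pi_j$ in $W_{s_i}$. It exists because $\Gamma\subset W_{s_1}$, and it lies outside $B(z,r)$. As $i$ increases, $y_{ij}$ moves backwards along $\pi_j$. For each $j$ there are thus at most $C/\delta$ indices $i$ for which $y_{i+1,j}$ and $y_{ij}$ are more than $\rho/4$ steps apart on $\pi_j$. If $T>1+CJ/\delta$, some $i<T$ is not such an index for any $j$.

Fix this $i$ and put $s=s_i$ and $y_j=y_{ij}$. Let $x_j$ be the predecessor of $y_{i+1,j}$ on $\pi_j$. Since $x_j\notin W_{s/4}$, we have
\[
|u(x_j)|\le s/2,\qquad x_j\in B(y_j,\rho),\qquad y_j\in W_s ,
\]
and the part of $\pi_j$ from $o$ to $x_j$ avoids $W_s$.

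Let $B_j=B(y_j,R)$. The vertex $y_j$ is at distance at least $r/2$ from $a$, and within distance $1$ of the $j$th ray. Hence, for $\delta$ small in terms of $A$ and $J$, and $r_0$ large, the balls $B_j$ are pairwise disjoint and $\pi_j$ misses $B_{j'}$ whenever $j'\ne j$. In particular, $o$ lies in none of them.

\emph{Step 3: both signs can be reached from $x_j$.}
Let $X_j$ be the component of $x_j$ in the subgraph induced by $B_j\setminus W_s$. We claim that $X_j$ is adjacent to a negative large component at level $s$.

Suppose not. Define $f=0$ on $B_j\setminus X_j$ and $f=(s-u)_+$ elsewhere. A neighbour of $X_j$ in $B_j\setminus X_j$ lies in $W_s$, so by assumption $u>s$ there. Thus $f=(s-u)_+$ on $X_j$ and on all its neighbours. Since $|u|\le2s$ on $X_j$, we get $Lf\le2\lambda s$ on $X_j$. On $B_j\setminus X_j$ we have $Lf\le0$. Moreover, $0\le f\le3s$ on $B_j$, and $f$ vanishes on $W_s\cap B_j$. The large component of $y_j$ contains a path from $y_j$ that leaves $B_j$. For $r/N$ small we have $2\lambda\le3c_1/R^2$, so Lemma~\ref{lem:growth} gives $f(x_j)\le3s/10$. But $f(x_j)\ge s/2$, and the claim follows.

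The same argument for $-u$ shows that $X_j$ is adjacent to a positive large component.

\emph{Step 4: the minor.}
Since $J>2K^2$, three of the sets $X_j$, say $X_1,X_2,X_3$, are adjacent to the same positive component $P$ and the same negative component $Q$. Let $Y$ be the union, over $j=1,2,3$, of the part of $\pi_j$ that precedes its first vertex in $X_j$. The set $Y$ is connected through $o$ and is adjacent to $X_1$, $X_2$ and $X_3$. By Step 2 it is disjoint from these three sets and from $W_s$. The six disjoint connected sets $P,Q,Y$ and $X_1,X_2,X_3$ form a $K_{3,3}$ minor. This contradiction proves the first assertion, with constant $4^T$.

For the second assertion, double the radius $O(\log N)$ times to pass from $r_0$ to a radius comparable to $N$. Then move the centre to a vertex with $|u|=1$ in a bounded number of steps, applying the first assertion at each step.
\end{proof}

The median of $u$ need not be zero, so we also need two estimates at a general level.

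\begin{lemma}\label{lem:level}
Let $t\in\mathbb R$, $v=u-t$, and $M(z,r)=\max_{B(z,r)}|v|$.
\begin{enumerate}
\item[(i)] Let $\rho\ge2$ and $A\rho\le c_1N$. If $B(z,\rho)$ contains a vertex with $v\ge0$ and a vertex with $v\le0$, then
\[
M(z,\rho)\le\bigl(\tfrac1{10}+C\lambda\rho^2\bigr)M(z,A\rho)+C\lambda\rho^2|t| .
\]
\item[(ii)] If $32\le r\le N$, then $\lambda r^2|t|\le CM(z,r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $R=A\rho$, $M=M(z,R)$ and $g=\lambda(M+|t|)$. Since $Lv=\lambda(v+t)$, we have $|Lv|\le g$ on $B(z,R)$. By \eqref{eq:escape} applied to $-v$, some path from $B(z,\rho)$ leaves $B(z,R)$ and satisfies $v\le a$, where $a=CgR^2$. Apply Lemma~\ref{lem:growth} to $(v-a)_+$, with $M+gR^2/c_1$ in place of $M$. This gives $v\le M/10+Cg\rho^2$ on $B(z,\rho)$. The same bound holds for $-v$.

(ii) Put $M=M(z,r)$. If $|t|\le2M$, the claim follows from $\lambda r^2\le C$. Otherwise we may assume $t>2M$, and then $Lv\ge\lambda t/2$ on $B(z,r)$. By \eqref{eq:cacc} applied to $M-v$, the energy of $v$ in $B(z,r/2)$ is at most $CM^2$. Take a cutoff $\eta\ge0$ that equals $1$ on $B(z,r/4)$, vanishes outside $B(z,3r/8)$, and has $\En(\eta)\le C$. Then $c\lambda tr^2\le\langle Lv,\eta\rangle\le CM$.
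\end{proof}

\begin{theorem}\label{thm:upper}
For every $\kappa$ there are $c,C>0$ with the following property. Let $G$ be the element graph of a $\kappa$-mesh of the unit square with $n$ cells. Then every threshold cut $S$ of every Fiedler vector of $G$, and in particular every spectral bisection, satisfies
\[
F(S)\le Cn^{1-c}.
\]
\end{theorem}

\begin{proof}
Let $t$ be the threshold. We may assume $|t|\le1$, and we use the notation of Lemma~\ref{lem:level}. Let $b$ be a large integer, to be chosen last. Until then no constant depends on $b$.

Divide $\Omega$ into $b^2$ equal squares, divide each of these in the same way, and continue up to the last generation $I$ in which the side is at least $r_0$. For a square $Q$ with centre $z$ and side $r$, put $M(Q)=M(z,r)$. Then $M(Q')\le M(Q)\le2$ for each child $Q'$ of $Q$. Lemmas~\ref{lem:doubling} and \ref{lem:level}(ii) give
\begin{equation}\label{eq:floor}
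M(Q)\ge\max\bigl(N^{-C}-|t|,\ c\lambda|t|\bigr)\ge N^{-\beta},
\end{equation}
where $\beta$ depends only on $\kappa$.

Call a square \emph{active} if it contains an end of a cut edge, and let $\theta=b^{-3}$. We claim that there is a constant $c_2\in(0,1]$ such that, for $b$ large and every $Q$ of generation less than $I$,
\begin{equation}\label{eq:children}
\sum_{Q'\text{ active child of }Q}M(Q')^\theta\le(b^2-c_2)\,M(Q)^\theta .
\end{equation}
This is clear if some child is not active. Suppose that all are active, and put $\rho=2r/b$. For every $y\in Q$, the ball $B(y,\rho)$ then contains both ends of a cut edge, so Lemma~\ref{lem:level}(i) applies at $y$. Since $\lambda\rho^2\le C/b^2$, we obtain
\[
M(z,r')\le\tfrac12M(z,r'+A\rho)+C\lambda\rho^2|t|\qquad(r/4\le r'\le r/2).
\]
Iterating $\lfloor b/(8A)\rfloor$ times gives
\[
M(z,r/4)\le2^{-\lfloor b/(8A)\rfloor}M(Q)+C\lambda\rho^2|t| .
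\]
By Lemma~\ref{lem:level}(ii), the last term is at most $Cb^{-2}M(z,r/4)$, so it can be absorbed on the left. Thus $M(z,r/4)\le e^{-cb}M(Q)$. For at least $b^2/5$ children $Q'$, the ball defining $M(Q')$ lies in $B(z,r/4)$. For each of them $M(Q')^\theta\le e^{-c/b^2}M(Q)^\theta$. This proves \eqref{eq:children}.

By \eqref{eq:floor}, \eqref{eq:children} and $b^I\le N$, the number of active squares of generation $I$ is at most
\[
2N^{\beta\theta}(b^2-c_2)^I\le2N^{\,2+\beta/b^3-c_2/(b^2\log b)} .
\]
Fix $b$ so large that this exponent is less than $2$. Each square of generation $I$ contains at most $C(br_0)^2$ vertices, the degrees are bounded, and $n\ge N^2$. The theorem follows.
\end{proof}

\section{Comparison on planar meshes: the lower bound}

In the example of \cite{UZ}, the Fiedler vector lies in a space of vectors that are constant on four sets of vertices, and the edges inside those sets have no effect on that space. We use the same principle with many sets. Give each cell $x$ a \emph{sign} $\sigma(x)=\pm1$ and a \emph{type}. We call this labelling \emph{admissible} if
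\begin{enumerate}
\item[(a)] exactly half of the cells are positive;
\item[(b)] adjacent cells of opposite sign have the same type;
\item[(c)] for a cell of type $i$, the number $k_{ij}$ of neighbours of type $j\ne i$ and the number $k_i$ of neighbours of opposite sign do not depend on the cell.
\end{enumerate}
We will see that $\sigma$ is then the sign pattern of an eigenvector. To make that eigenvector the Fiedler vector, we refine two corners of the domain by a bounded factor.

Take a triangle with a marked side, and positive integers $N$ and $H$. Cut the triangle into $(2H-1)N$ strips of equal width by lines parallel to the marked side. Starting from that side, divide the successive lines into
\[
N,\ N+1,\ \dots,\ HN,\ HN-1,\ \dots,\ 1,\ 0
\]
equal intervals, and triangulate each strip in a zigzag. We call the result a \emph{lobe}. It has size $O(1/N)$, and it is quasi-uniform in $N$ for fixed $H$. Combinatorially, it is a rhombus of side $HN$ in the equilateral lattice, with a tip of side $N$ removed. For $H=1$ it is the uniform refinement of the triangle into $N^2$ similar triangles.

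To \emph{star} a polyhedron is to cone each face from its barycentre and then cone the resulting triangles from the barycentre of the polyhedron. A three-dimensional lobe is the product of a planar lobe with $[0,1]$, divided into $2N$ equal intervals, with every prism starred.

Now let $\Omega$ be a fixed rectangle ($d=2$) or its product with $[0,1]$ ($d=3$). Fix two non-overlapping corner triangles of the rectangle. Place a lobe in each, with the hypotenuse marked. We call the rest of $\Omega$ the \emph{core}.

\begin{lemma}\label{lem:fiedler}
Suppose that, for infinitely many $N$, the core carries a $\kappa_0$-mesh of size $C_0/N$ that matches the lobes and does not depend on $H$. Suppose that the whole mesh has an admissible labelling in which one lobe is positive, the other is negative, and, for each $i$, the $i$th strips of the two lobes together form a union of types. If $H$ is large enough, independently of $N$, then $\lambda_2$ is simple, $\lambda_2<N^{-2}$, and the only spectral bisection is the partition by sign.
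\end{lemma}

\begin{proof}
Let $\mathcal W$ be the space of vectors of the form $f(x)=\sigma(x)g_i$, where $i$ is the type of $x$. By (b) and (c),
\[
(Lf)(x)=\sigma(x)\Bigl(\sum_{j\ne i}k_{ij}(g_i-g_j)+2k_ig_i\Bigr).
\]
So $\mathcal W$ is invariant. The matrix acting on $g$ has nonpositive off-diagonal entries, and it is irreducible because $G$ is connected. By the Perron--Frobenius theorem, the least eigenvalue $\mu$ of $L$ on $\mathcal W$ has an eigenvector $u$ with $\sigma(x)u(x)>0$ for all $x$. This vector is not constant, so $\mu>0$. In view of (a), it suffices to show that $\mu<\min(\lambda_3,N^{-2})$. The constants below may depend on $\kappa_0$, $C_0$ and the fixed geometry, but not on $H$ or $N$.

Number the strips of each lobe from $i=0$. Let $f=0$ on the core, and let
\[
f=\sigma\cdot\min\Bigl(1,\frac{\log(1+i/N)}{\log H}\Bigr)
\]
on the $i$th strips. Then $f\in\mathcal W$ and $\|f\|^2\ge cH^2N^d$, while
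\[
\En(f)\le C\sum_{i=0}^{(H-1)N}\frac{(N+i)N^{d-2}}{(N+i)^2\log^2H}\le\frac{CN^{d-2}}{\log H}.
\]
Hence $\mu\le C/(H^2N^2\log H)$.

Next, let $f$ be any vector with mean zero on each lobe. Draw the lobes with equilateral triangles of unit side, and with prisms of unit height if $d=3$. Lemma~\ref{lem:poincare} then shows that the sum of $f^2$ over the lobes is at most $CH^2N^2\En(f)$.

Let $V_0$ consist of the core and the first $N$ strips of both lobes. The graph induced on $V_0$ is the same for all $H\ge2$. When drawn with $H=2$, it comes from a quasi-uniform mesh of a fixed convex polytope. So $\sum_{V_0}(f-a)^2\le CN^2\En(f)$, where $a$ is the mean of $f$ on $V_0$. A fixed fraction of $V_0$ lies in the lobes, and therefore $|V_0|a^2\le CH^2N^2\En(f)$.

Altogether $\|f\|^2\le CH^2N^2\En(f)$ on a subspace of codimension two. Thus $\lambda_3\ge c/(H^2N^2)$, and any sufficiently large $H$ will do.
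\end{proof}

In the plane, the labelling will come from a symmetry of the mesh whose fixed curve is a fractal. The model is Ahlfors' theorem that quasicircles through infinity admit bi-Lipschitz reflections \cite{Ahl}.

We use an observation of Aronov, Seidel and Souvaine \cite{ASS}. Two simple polygons whose vertices are matched in cyclic order have isomorphic straight-line triangulations that respect the matching and add no boundary vertices. Straight angles are allowed. Indeed, triangulate both polygons by diagonals and transfer both triangulations to one strictly convex polygon. Overlay them, triangulate the overlay by diagonals, and pull the result back to each polygon.

\begin{theorem}\label{thm:plane}
For every $\varepsilon>0$ there are a constant $\kappa$ and $\kappa$-meshes of the unit square with arbitrarily large numbers $n$ of triangles, whose element graphs have a unique spectral bisection $\{S,V\setminus S\}$ and satisfy
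\[
F(S)\ge n^{1-\varepsilon},\qquad\min_{|S'|=n/2}F(S')\le Cn^{1/2}.
\]
\end{theorem}

\begin{proof}
Let $D$ be the rhombus with vertices $(0,0)$, $(1,0)$ and $(\frac12,\pm\frac14)$. Choose a multiple $b$ of $40$ with $\log20/\log b<\varepsilon$. Consider the following self-avoiding path in the lattice $b^{-1}\mathbb Z^2$. It follows the axis from $(0,0)$ to $(\frac14,0)$. It then runs alternately up and down between the heights $0$ and $\frac1{10}$ along the $b/2$ lattice lines $x=\frac14,\dots,\frac34-\frac1b$, moving one step to the right after each. Finally it follows the axis to $(1,0)$. It has $\ell=b+b^2/20$ edges.

On the $i$th edge place a copy $D_i$ of $D$, scaled by $1/b$, with that edge as its long diagonal. Consecutive copies share one vertex, and other pairs are disjoint. The rhombi $D_1$ and $D_\ell$ fill the two tips of $D$, and the others lie in its interior. What remains of $D$ consists of two simple polygons $U^+$ and $U^-$, one on each side of the path.

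Divide each side of $D$ into $b$ equal segments. Each of $U^\pm$ is bounded by $2b-2$ of these segments and by $2\ell-2$ sides of the small rhombi. Match the two boundaries using the reflections of $D$ and of the $D_i$ in their long diagonals. These reflections agree at the points where the two parts of the boundary meet. Fix isomorphic triangulations of $U^+$ and $U^-$ for this matching.

We now define triangulations $\mathcal T_k$ of $D$ that divide each side into $b^k$ equal edges. Let $\mathcal T_0$ consist of the two triangles on the long diagonal. To form $\mathcal T_{k+1}$, put a copy of $\mathcal T_k$ in each $D_i$, and refine each triangle of $U^\pm$ uniformly into $b^{2k}$ triangles. The result is face-to-face. Every triangle of $\mathcal T_k$ is congruent to a member of a fixed finite list, scaled by $b^{-k}$.

Each $\mathcal T_k$ has a simplicial involution that acts on $\partial D$ as the reflection $y\mapsto-y$. The fixed set of this involution is an arc of $\ell^k$ edges, and the two sides of the arc are exchanged. For $k=0$ this is clear. For $k+1$, use the involution of $\mathcal T_k$ in each $D_i$, and the chosen isomorphism between $U^+$ and $U^-$.

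Put $N=b^k$. The rectangle $[0,1]\times[-\frac14,\frac14]$ consists of $D$ and four corner triangles. Refine the two on the right uniformly into $N^2$ triangles, and place mirror-image lobes in the two on the left. Extend the involution by $y\mapsto-y$. Let the types be its orbits, and let the sign of a triangle be the side of the arc on which it lies. Adjacent triangles of opposite sign share a fixed edge, so the involution exchanges them. The labelling is therefore admissible.

Fix $H$ as in Lemma~\ref{lem:fiedler}. The spectral bisection is unique and cuts
\[
\ell^k\ge N^{2-\log20/\log b}\ge N^{2-\varepsilon}
\]
edges. Since $n=O(N^2)$ as $k\to\infty$, this exceeds $n^{1-\varepsilon}$ for large $k$. Map the rectangle affinely onto the unit square. The bound on the optimum is \eqref{eq:opt}.
\end{proof}

\begin{remark}
Theorems~\ref{thm:upper} and \ref{thm:plane} also hold for the graph formed by the nodes and edges of a triangulation, except that the lower bound now holds for every way of breaking ties in place of uniqueness. For Theorem~\ref{thm:upper} and Lemma~\ref{lem:poincare}, use the cells of the barycentric dual mesh. The proofs use the connectedness and size of the cells, planarity, \eqref{eq:shadow} and \eqref{eq:basic}, but not the convexity of the cells.

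For Theorem~\ref{thm:plane}, let $\mathcal W$ be the space of vectors that are odd under the involution. An edge with both ends on the arc is mapped to itself, so it belongs to the arc. It follows that the nodes strictly on one side of the arc induce a connected graph, and that each node of the arc has neighbours on both sides. The proof of Lemma~\ref{lem:fiedler}, with lines in place of strips, shows that the Fiedler vector is positive on one side, negative on the other, and zero on the arc. Each node of the arc thus contributes a cut edge, whichever half receives it.
\end{remark}

\section{Comparison on three-dimensional meshes}

For elliptic equations with rough coefficients, unique continuation fails in three dimensions, as Pli\'s \cite{Plis} and Miller \cite{Miller} showed. In their examples a solution passes through layers in which it oscillates faster and faster. We borrow this outline. Those examples depend on carefully tuned coefficients, however, and an unweighted graph has none. We raise the frequency by a geometric operation instead: we cut a column into thinner columns and twist each one through a right angle.

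The twist is the following map. Take a cube with centre $O$, bottom vertices $A_0,\dots,A_3$ in cyclic order, and top vertices $B_i$ above $A_i$, with indices modulo $4$. Divide it into the two pyramids with apex $O$ over the top and bottom faces, and the eight tetrahedra
\[
OA_iA_{i+1}B_i,\qquad OA_{i+1}B_iB_{i+1}.
\]
Let $\Phi$ be affine on each of these ten pieces, with
\[
\Phi(O)=O,\qquad\Phi(A_i)=A_i,\qquad\Phi(B_i)=B_{i+1}.
\]
The images of the tetrahedra are the tetrahedra $OA_iA_{i+1}B_{i+1}$ and $OA_iB_iB_{i+1}$. They form the analogous decomposition that uses the other diagonal of each lateral face. Hence $\Phi$ is a homeomorphism of the cube. It is the identity on the bottom pyramid and a quarter turn on the top pyramid.

Now divide the cube into $m^3$ equal cubes and star each of them into $24$ tetrahedra, with one exception. The $m^2$ squares in the bottom face are left whole, so each of them is the base of a small pyramid. The ten pieces above are separated by diagonal planes of the large cube. These planes cut the small cubes only along their own diagonal planes, so they cut none of the small tetrahedra. The small pyramids lie in the large bottom pyramid. Thus $\Phi$ is affine on every cell, and it carries this mesh to a face-to-face mesh of the cube, quasi-uniformly in $m$. We call the image the \emph{twisted cube of order $m$}.

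\begin{theorem}\label{thm:space}
There are absolute constants $\kappa,c,C>0$ and $\kappa$-meshes of the unit cube with arbitrarily large numbers $n$ of cells, all tetrahedra or pyramids, whose element graphs have a unique spectral bisection $\{S,V\setminus S\}$ and satisfy
\[
F(S)\ge cn,\qquad\min_{|S'|=n/2}F(S')\le Cn^{2/3}.
\]
Only $O(n^{2/3}\log n)$ of the cells are pyramids. For every $d\ge3$ there is likewise a quasi-uniform family of meshes of $[0,1]^d$, by convex polytopes, on which the spectral bisection is unique and cuts at least $c_dn$ edges, with $c_d>0$.
\end{theorem}

\begin{proof}
Let $N=2^k$ with $k\ge1$, and put $m_j=2^{k+1-j}$ for $0\le j\le k$. We mesh the box $[0,1]^2\times[-1,3]$, with coordinates $(x,y,z)$, by horizontal \emph{storeys} $0,\dots,k$.

Storey $j$ is obtained from a single \emph{column} over a rectangle $R_j\subset[0,1]^2$ by repeated reflection in the vertical walls of that column. The column consists of a \emph{block} and, above it, a \emph{cap}. It carries coordinates
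\[
s\in[-m_j/2,m_j/2],\qquad\tau\in[0,m_j],
\]
which are transported to its mirror copies. On the top face of the block, each of $s$ and $\tau$ is an affine function of one of $x$ and $y$. That face is the integer grid in $(s,\tau)$, with every rectangle cut by its two diagonals. In the cap, $s$ and $\tau$ are independent of $z$.

\emph{Block $0$.}
Let $R_0=[0,1]^2$, $s=m_0(x-\frac12)$ and $\tau=m_0y$. In the $(x,z)$-plane, cut $[0,1]\times[-1,0]$ into four triangles by joining $(\frac12,-1)$ to $(0,0)$, $(\frac12,0)$ and $(1,0)$. Refine the two middle triangles uniformly into $N^2$ triangles each, and place mirror-image lobes in the two outer ones. Take the product with $m_0=2N$ equal intervals in $y$, and star every prism.

\emph{Cap $j$, for $j<k$.}
This is one layer of boxes of height $1/N$. Each box covers two grid rectangles that are adjacent in the $s$ direction. Since $4$ divides $m_j$, no box straddles $s=0$. The bottom of a box is divided into these two rectangles. Divide its top into two rectangles by halving the $\tau$ direction. Star the box, counting these four rectangles as faces and their corners as vertices, but leave the two top rectangles whole. Each box then consists of tetrahedra and two pyramids. The top of the cap is a grid of whole rectangles, with $m_{j+1}$ divisions in the $s$ direction and $4m_{j+1}$ in the $\tau$ direction.

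\emph{Block $j+1$.}
Cut $R_j$ into four equal parts by dividing its $\tau$ direction, and let $R_{j+1}$ be the part containing the origin. Over it, the top of cap $j$ is an $m_{j+1}\times m_{j+1}$ grid. Place on this grid a twisted cube of order $m_{j+1}$, scaled along the axes to have base $R_{j+1}$ and height $2^{-j-1}$. Its coordinates $s,\tau$ are the horizontal grid coordinates of the cube before $\Phi$ is applied. We orient it so that on the bottom face the new $s$ is half of the old $s$. The old $s$ does not vary in the direction that was divided, so this relation persists under all the reflections. On the top face, the directions of $s$ and $\tau$ have been exchanged.

\emph{Cap $k$.}
Here $m_k=2$. Extend the $2\times2$ grid up to $z=3$ by $N$ equal layers of starred boxes.

The rectangles $R_0,R_1,R_2,R_3,\dots$ have dimensions
\[
1\times1,\qquad1\times\tfrac14,\qquad\tfrac14\times\tfrac14,\qquad\tfrac14\times\tfrac1{16},\qquad\dots
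\]
So the sides of $R_j$ lie between $2^{-j-1}$ and $2^{-j+1}$, and storey $j$ has $4^j$ columns. Cap $k$ begins at a height between $0$ and $1+k/N<2$. It follows that, outside the lobes, we have a $\kappa_0$-mesh of size $C_0/N$, with absolute constants. It is face-to-face, since neighbouring columns are mirror images and consecutive storeys meet in the same grid.

We now label the cells. No cell crosses the surface $s=0$, and we give each cell the sign of $s$. Before twisting, a column of storey $j$ consists of $m_j$ identical \emph{slices} $i\le\tau\le i+1$. Each slice is symmetric under $s\mapsto-s$ and under the reversal of its own $\tau$ interval. Identify all the slices of all the columns of storey $j$ with a single slice. Let the types in storey $j$ be the orbits of the cells of that slice under the two symmetries. Condition (a) is immediate. To check (b) and (c), we go through the three kinds of neighbour that a cell can have.
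\begin{enumerate}
\item \emph{A neighbour in the same slice.} Both symmetries preserve adjacency, types, and agreement of signs. So the numbers of such neighbours of each type, and of opposite sign, depend only on the type of the cell. A neighbour of opposite sign is the mirror image of the cell in $s=0$, and so has the same type.
\item \emph{A neighbour in another slice or another column of the same storey.} It is the mirror image of the cell, either in a plane $\tau=i$ before twisting, or in a wall of the column. It has the same type and the same sign, so it plays no role in (b) or (c). For the same reason it does not matter that such a neighbour is missing at the boundary of the box.
\item \emph{A neighbour in another storey.} The two cells are pyramids with a common base, and they have the same sign. The two pyramids in a box of cap $j$ are exchanged by the reversal of $\tau$. Hence the type of a pyramid in cap $j$ is determined by the value of $|s|$ at the centre of its base, and it determines that value. The same holds for the pyramids of block $j+1$. Each pyramid has exactly one neighbour of this kind, and the type of that neighbour is determined by the type of the pyramid.
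\end{enumerate}
The labelling is therefore admissible. In block $0$ it satisfies the remaining hypotheses of Lemma~\ref{lem:fiedler}. Fix an absolute constant $H$ for which that lemma applies. Then $n$ is comparable to $N^3$, and the unique spectral bisection is the partition by sign.

Storey $k$ has $4^k=N^2$ columns. In the cap of each, the plane $s=0$ contains $2N$ rectangles. Each rectangle consists of four triangles, and each triangle separates two cells of opposite sign. Hence
\[
F(S)\ge8N^3\ge cn .
\]
Each of the $k$ interfaces between storeys carries $8N^2$ pyramids, and there are no other pyramids. An affine map of the box onto the unit cube, together with \eqref{eq:opt}, completes the case $d=3$.

For $d>3$, take the product of this mesh with a grid of $N^{d-3}$ cubes. The new element graph is the Cartesian product of $G$ with $d-3$ paths of order $N$. The nonzero eigenvalues of such a path are at least $4/N^2>\lambda_2(G)$. So the second eigenvalue remains simple, with eigenvector $u\otimes\bone$, where $u$ is the Fiedler vector of $G$. Both $n$ and $F(S)$ are multiplied by $N^{d-3}$.
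\end{proof}

The element graph of a $\kappa$-mesh has $O(n)$ edges, so the error in Theorem~\ref{thm:space} has the largest possible order. The pyramids are used in an essential way in case 3 above. We have not proved a linear lower bound for purely tetrahedral meshes, or for graphs of nodes and edges in three dimensions. In the plane, Theorems~\ref{thm:upper} and \ref{thm:plane} show that the worst-case exponent is less than $1$ for each $\kappa$ and tends to $1$ as $\kappa\to\infty$. They do not give its value for a particular $\kappa$.

\end{document}
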